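# THE LIMITS OF LINEAR MODELS FOR ROBUST NETWORK DESIGN WITH A DEMAND BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage robust network design with a demand budget, capacities are bought on an undirected network so that a source can later serve any demands that respect node bounds and total at most $b$. The separation problem is an optimization over the flow set with partial order. Static routing, affine recourse and compact relaxations of that set all replace the design problem by a linear program whose constraints do not depend on the costs.

We determine how accurate such a program can be. On the complete network with $n$ demand nodes and unit node bounds, every such program with at most $b^k$ inequalities has worst-case cost ratio $\Omega(\min\{k^{-2}\log b,\ n/b\})$, whereas static routing has ratio $O(\min\{\log b,\ n/b\})$. Thus, for $b\ge n^{\Omega(1)}$, no such program of polynomial size beats the worst-case ratio of static routing by more than a constant factor. The proof also gives an $\Omega(\log n)$ gap for all polynomial-size, objective-independent linear relaxations of minimum bisection and uniform sparsest cut. The barrier does not extend to all algorithms: for unit node bounds we obtain ratio $O(\sqrt{\log n\,\log(2n/b)})$ in randomized polynomial time. Finally, under the Small-Set Expansion Hypothesis, achieving any constant ratio is NP-hard.

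*Keywords:* Robust optimization; network design; hose model; extended formulations; precedence constraints.

## 1. Introduction

This paper concerns the following design problem. A connected undirected network has a source $s$, a set $V$ of $n$ other nodes, and an edge set $E$. Demands are known only to lie in the budget set

$$\mathcal U:=\{y\in\mathbb R^V:\ \mathbf 0\le y\le u,\ y(V)\le b\}.$$

Capacities are chosen first, and flows are chosen after the demands are seen. The *robust designs* form the polyhedron

$$\mathcal X:=\{z\in\mathbb R_+^E:\ \text{every } y\in\mathcal U \text{ can be delivered from } s \text{ within capacities } z\},$$

and the problem is to minimize $cz$ over $\mathcal X$ for costs $c\ge\mathbf 0$.

Problems of this kind are a motivation for the flow set with partial order of Atamtürk and Zhang (2008). Indeed, $z$ is robust exactly when a certain inequality is valid for such a set (Proposition 1). Since the exact problem is hard, one usually optimizes over a compactly described subset of $\mathcal X$. We ask how much must be lost in doing so, however the subset is constructed.

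**Motivating examples.** Three constructions illustrate the scope of the question.

*Application 1. (Static routing)* Each node is assigned a unit flow from $s$ in advance, and this flow is scaled by the realized demand.

*Application 2. (Decision rules)* Flows are required to be affine functions of the demands (Ben-Tal et al., 2004; Poss and Raack, 2013). Richer rules that still lead to linear programs are covered as well.

*Application 3. (Strengthened separation)* The flow set with partial order is relaxed to a polyhedron, using any valid inequalities and any additional variables. A design is accepted if the relaxation proves it robust.

Our main result (Theorem 2) is an unconditional lower bound for all linear programs that are chosen independently of the costs. For unit node bounds on the complete network and $n^{\Omega(1)}\le b\le n/\log n$, every such program of polynomial size loses a factor $\Omega(\log n)$ for some costs. Static routing already matches this bound.

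**Relevant literature.** Two-stage network design with budget uncertainty is studied by Atamtürk and Zhang (2007). The set $\mathcal U$ is also known as the single-source hose model. Chekuri et al. (2007) prove that the exact problem is coNP-hard, through a connection with graph expansion. An $O(\log n)$ approximation, due to Gupta, follows from tree embeddings; see Chekuri (2007), who asks whether constant ratios are possible in robust network design. Goyal et al. (2011) show that static routing can lose a factor $\Omega(\log n)$ in the single-source hose model. That bound concerns one particular linear program. Al-Najjar et al. (2021) rule out constant ratios for multicommodity problems with general uncertainty polytopes, a result that does not cover $\mathcal U$.

Lower bounds for arbitrary linear programs rest on the factorization argument of Yannakakis (1991). Chan et al. (2016) and Kothari et al. (2022) convert Sherali–Adams gaps into such bounds. Braun et al. (2018) treat cut problems in which the demands are part of the objective. Brown-Cohen and Raghavendra (2020) treat random constraint satisfaction problems, and Pelleriti and Pokutta (2026) obtain exponential bounds from bounded independence. For the Sherali–Adams hierarchy itself, Charikar et al. (2009) give nearly logarithmic sparsest cut gaps at constant levels. We know of no earlier superconstant bound for general linear relaxations of minimum bisection or uniform sparsest cut.

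Our proof takes two ideas from this work. From Charikar et al. it takes local cut distributions on graphs of high girth. From Chan et al. it takes the splitting of a nonnegative function into a part with few variables and a small remainder. Chan et al., however, plant a small instance among many idle variables. Here every node has demand, and the capacity serving idle nodes would swamp the gap. We therefore place an expander on all the nodes under consideration, and construct a signed density whose Fourier support is sparse enough to allow this.

**Example 1.** Let $n=3$, $u=\mathbf 1$ and $b=2$. Put capacity $2/3$ on each source edge and $1/3$ on each other edge. Sets of one, two and three demand nodes have cut capacities $4/3$, $2$ and $2$, so the design is robust by (1) below. If it supported a static routing, then by convexity it would support a symmetric one, in which each node receives $\theta$ through each other node and $1-2\theta$ directly. The inner edges force $2|\theta|\le 1/3$. A source edge then needs capacity $|1-2\theta|+|\theta|\ge 5/6$. Hence static routing rejects this design.

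**Outline.** Section 2 fixes the notation. Section 3 relates $\mathcal X$ to the flow set with partial order and analyzes static routing. Section 4 proves the lower bound. Section 5 specializes it to relaxations of the flow set and of two cut problems. Section 6 treats separation and general algorithms, and Section 7 concludes.

## 2. Definitions and Assumptions

For a vector $a$, write $a(S):=\sum_{i\in S}a_i$. Let $\delta(S)$ be the set of edges with exactly one end in $S$. Logarithms are natural, and $c_i,C_i$ denote positive absolute constants.

**Definition 1.** A polyhedron has *size at most $r$* if it is a linear image of a polyhedron described by $r$ inequalities and any number of equations.

**Definition 2.** A *linear model* is a nonempty polyhedron $\mathcal Z\subseteq\mathcal X$. It has *ratio* $\alpha$ if

$$\min_{z\in\mathcal Z}cz\le\alpha\min_{z\in\mathcal X}cz\quad\text{for all } c\ge\mathbf 0.$$

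A model may depend arbitrarily on the network, $u$ and $b$, but not on $c$. It need not be efficiently constructible. If it has ratio $\alpha$, then separation from the polyhedron $\mathcal Z+\mathbb R^E_+$ shows that every $z\in\mathcal X$ satisfies $z'\le\alpha z$ for some $z'\in\mathcal Z$.

**Assumption 1.** The data $u\ge\mathbf 0$ and $b$ are integral, and $2\le b\le u(V)$.

We use the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21): if $F$ is a polynomial of degree at most $m$ in independent uniform signs, then $\|F\|_p\le p^{m/2}\|F\|_2$ for $p\ge2$. Norms and inner products of functions refer to the uniform probability measure.

## 3. Preliminaries

### 3.1. The flow set with partial order

By the max-flow min-cut theorem,

$$\mathcal X=\{z\ge\mathbf 0:\ z(\delta(S))\ge\min\{u(S),b\}\ \text{ for all } S\subseteq V\}.\tag{1}$$

Order $V\cup E$ by letting each edge precede its ends in $V$. The corresponding flow set, with no flow on the elements of $E$, is

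$$\mathcal F:=\operatorname{conv}\{(x,y)\in\{0,1\}^{V\cup E}\times\mathbb R^V:\ y(V)\le b,\ 0\le y_v\le u_vx_v,\ x_e\ge x_v\text{ for } v\in e\}.$$

**Proposition 1.** Put $x_s:=0$. A vector $z\ge\mathbf 0$ is robust if and only if

$$y(V)\le\sum_{e=vw\in E}z_e(2x_e-x_v-x_w)\tag{2}$$

is valid for $\mathcal F$.

*Proof.* Fix $S=\{v\in V:x_v=1\}$. The largest value of the left side is $\min\{u(S),b\}$. The smallest value of the right side is $z(\delta(S))$, attained at $x_e=\max\{x_v,x_w\}$. □

### 3.2. Static routing

The *static model* consists of the vectors $z$ for which there are unit flows $f^v$ from $s$ to $v$ with $z_e\ge\sum_v y_v|f^v_e|$ for all $e\in E$ and $y\in\mathcal U$. By linear programming duality, it has size $O(n|E|)$.

The next theorem sharpens the known $O(\log n)$ bound in terms of $b$. It uses the random partition of Călinescu et al. (2005), analyzed as in Fakcharoenphol et al. (2004), and a standard ball-growing argument.

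**Theorem 1.** *The static model has ratio $O(\min\{\log b,\ \log(2n),\ u(V)/b\})$.*

*Proof.* By continuity assume $c>\mathbf 0$. Let $\ell$ be the shortest-path metric, let $z$ be an optimal design, and put $\mathrm{OPT}=cz$. Since $(b/u(V))u\in\mathcal U$, routing every node along a shortest path costs at most $(u(V)/b)\,\mathrm{OPT}$.

For the logarithmic bounds, call $v$ a *terminal* if $u_v>0$. Let $\rho(v)$ be the least radius at which the closed ball around $v$ contains $s$ or has total bound at least $b$. Then $|\rho(v)-\rho(w)|\le\ell(v,w)$. Put $m=\min\{b,n\}$.

*Claim.* $\sum_v u_v\rho(v)=O(\log(2m))\,\mathrm{OPT}$.

Order the terminals with positive $\rho$ at random, and choose $\beta$ uniformly from $[1/8,1/4]$. Such a terminal $t$ *reaches* $v$ if $\ell(t,v)\le\beta\rho(t)$. Let $S_t$ be the set of nodes reached first by $t$. Then $s\notin S_t$ and $u(S_t)<b$, and $\frac34\rho(t)\le\rho(v)\le\frac54\rho(t)$ for $v\in S_t$. By (1),

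$$\sum_vu_v\rho(v)\le\frac54\sum_t\rho(t)\,z(\delta(S_t)).$$

Fix an edge $vw$, put $\lambda=\ell(v,w)$, and let $X$ be the sum of $\rho(t)$ over all $t$ with $vw\in\delta(S_t)$. A terminal that can reach $v$ is at distance less than $\rho(v)$ from it. Hence at most $2m$ terminals can reach $v$ or $w$. Sort them by $\min\{\ell(t,v),\ell(t,w)\}/\rho(t)$.

If $X>0$, the first terminal in the random order to reach either end reaches only one. For the $j$-th terminal $t$ of the sorted list, this has probability at most $j^{-1}\min\{1,8\lambda/\rho(t)\}$. In that event $X\le\frac43(\rho(v)+\rho(w))\le4\rho(t)+2\lambda$. Thus $\mathbb EX\le34\lambda\sum_{j\le 2m}1/j$, which proves the claim.

Now select $s$ and scan the terminals by nondecreasing $\rho$. Select $v$ if $\ell(v,t)>2\rho(v)+2\rho(t)$ for every previously selected $t$. Every terminal $v$ lies within $4\rho(v)$ of a selected node. For distinct selected nodes put

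$$\ell'(t,t'):=\ell(t,t')-\rho(t)-\rho(t')\ge\ell(t,t')/2.$$

For $r\ge0$, group the selected nodes into the components of the graph of pairs with $\ell'\le2r$, and let $g(r)$ be the number of groups. Give each group the union of the balls of radius $\rho(t)+r$ around its members $t$. These unions are disjoint. Each one not containing $s$ has cut capacity at least $b$.

For an edge $vw$, the values of $r$ at which some union contains $v$ but not $w$ lie in an interval of length $\ell(v,w)$. Therefore

$$b\int_0^\infty(g(r)-1)\,dr\le2\,\mathrm{OPT}.$$

By Kruskal's algorithm, the integral is half the minimum $\ell'$-length of a spanning tree on the selected nodes. So they have a spanning tree of $\ell$-length at most $8\,\mathrm{OPT}/b$.

Buy capacity $b$ along this tree, and capacity $u_v$ from each terminal $v$ to its nearest selected node. This supports a static routing and costs at most $8\,\mathrm{OPT}+4\sum_vu_v\rho(v)$. □

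## 4. A lower bound for all linear models

This section proves the main result.

**Theorem 2.** *Let the network be complete, let $u=\mathbf 1$, and let $k\ge1$. Every linear model of size at most $b^k$ has ratio at least*

$$c_0\min\left\{\frac{\log b}{k^2},\ \frac nb\right\}.$$

We first build an expander with a large family of small cuts. We then construct a signed density under which these cuts appear cheap. Finally we show that, after a random relabeling, this density is almost nonnegative on every function that a small model can use.

### 4.1. An expander with many small cuts

Lubotzky et al. (1988) construct, for every large prime $\nu\equiv1\pmod4$, a connected $14$-regular graph on $\nu(\nu^2-1)$ or $\nu(\nu^2-1)/2$ vertices. Its second largest eigenvalue is at most $2\sqrt{13}$, and its girth is at least $2\log_{13}\nu$.

Let $H$ be such a graph, with vertex set $W$ and $N=|W|$ sufficiently large. The eigenvalue bound gives $|\delta(S)|\ge3\min\{|S|,N-|S|\}$ for $S\subseteq W$. Consecutive available values of $N$ have bounded ratio.

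Let $\Gamma=\mathbb F_2^t$ and $q=2^t$, where $2\le q\le2\log N$. Given labels $g_e\in\Gamma$ on the edges of $H$, let $\widetilde H$ be the graph on $W\times\Gamma$ that joins $(v,x)$ to $(w,x+g_e)$ for every $e=vw$ and $x\in\Gamma$. Put $\kappa=2016$.

**Lemma 1.** *The labels can be chosen so that every set $S$ of at most $qN/2$ vertices of $\widetilde H$ satisfies $|\delta(S)|\ge|S|/\kappa$.*

*Proof.* Choose the labels independently and uniformly. For nonzero $a\in\Gamma$, the $7N$ signs $\tau_e=(-1)^{a\cdot g_e}$ are independent. By Hoeffding's inequality, a fixed $f\in\{\pm1\}^W$ violates fewer than $7N/4$ of the equations $f_v=\tau_ef_w$ with probability at most $e^{-7N/8}$. Since $q2^Ne^{-7N/8}<1$, we can fix labels for which this happens for no $a\neq 0$ and no $f$.

Fix $a\ne0$. We claim that every $f\in\mathbb R^W$ satisfies

$$\sum_{e=vw}|f_v-\tau_ef_w|\ge\frac16\sum_v|f_v|.\tag{3}$$

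Writing $f$ as the integral of $\operatorname{sign}(f)\mathbf 1[|f|>\theta]$ over $\theta>0$, it suffices to consider $f\in\{-1,0,1\}^W$. If more than $N/16$ entries vanish, (3) follows from the expansion of $H$. Otherwise replace the zeros by arbitrary signs. At most $7N/8$ edges meet these entries, so at least $7N/8$ violated edges avoid them, and (3) follows again.

Applying (3) to $f|f|$ and using the Cauchy–Schwarz inequality gives

$$\sum_{e=vw}(f_v-\tau_ef_w)^2\ge\frac1{36\cdot28}\sum_vf_v^2 .$$

The Laplacian of $\widetilde H$ splits, over the characters of $\Gamma$, into these quadratic forms and the Laplacian of $H$. Its second smallest eigenvalue is therefore at least $1/1008$, which implies the lemma. □

For $\sigma\in\Gamma^W$ define the *section* $S_\sigma:=\{(v,\sigma_v):v\in W\}$. It has $N$ vertices. Its cut in $\widetilde H$ contains two edges for each edge $e=vw$ of $H$ with $\sigma_v+\sigma_w\ne g_e$, and no others.

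### 4.2. A locally nonnegative density

Fix an integer $k$ with $1\le k\le\sqrt{\log N}$, and set

$$d:=12k,\qquad L:=\lfloor c_1(\log N)/d\rfloor,\qquad \varphi(x):=\big((1-x/L)^+\big)^{2d}.$$

Choose $c_1$ so small that $H$ has girth greater than $4dL+1$ and $14^L\le N^{1/4}$. Two distinct vertices of $H$ are *near* if their distance is less than $L$.

For $a\in\Gamma^W$ let $\chi_a(\sigma):=(-1)^{\sum_va_v\cdot\sigma_v}$. For $f\in\Gamma^{E(H)}$ let $(\partial f)_v:=\sum_{e\ni v}f_e$. Write $|a|$ and $|f|$ for support sizes. Define

$$\mu(a):=\sum_{f:\ \partial f=a}\varphi(|f|)\,(-1)^{\sum_ef_e\cdot g_e},\qquad \Psi:=\sum_{|a|\le d}\mu(a)\chi_a .$$

**Lemma 2.** *The following statements hold.*

1. *$\mu(0)=1$, and $|\mu(a)|\le1$ for all $a$.*
2. *If $\mu(a)\neq0$, every vertex in the support of $a$ is near another such vertex.*
3. *For every $T\subseteq W$ with $|T|\le d$, the function $\sum_{\operatorname{supp}a\subseteq T}\mu(a)\chi_a$ is nonnegative.*
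4. *For every edge $e=vw$ of $H$, $\ \langle\Psi,\mathbf 1[\sigma_v+\sigma_w\ne g_e]\rangle\le2d/L$.*

*Proof.* 1. If $f\ne f'$ and $\partial f=\partial f'$, the support of $f+f'$ has no vertex of degree one, so it contains a cycle. By the girth bound, at most one term of $\mu(a)$ is nonzero.

2. The values of $\partial f$ sum to zero on each component of the support of $f$. If $\varphi(|f|)\neq0$, each component has fewer than $L$ edges.

3. Let $F$ be the union of the shortest paths between near pairs of $T$. The ends of two intersecting paths are within distance $2L$ of each other. Each component of $F$ therefore lies in a ball of radius $2dL$, so $F$ is a forest. Its leaves belong to $T$.

Suppose that $|f|<L$ and $\partial f$ is supported in $T$. The support of $f$ is a forest with leaves in $T$. Each of its edges lies on a path of length less than $L$ between two leaves. Hence $f$ is supported in $F$.

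Let $B$ be the set of vertices outside $T$ with degree at least three in $F$. Splitting $F$ at $T\cup B$ gives paths $P_1,\dots,P_m$ with $m\le2d$. Let $P_i$ have length $l_i$ and ends $v_i,w_i$, and put $\Delta_i=\sigma_{v_i}+\sigma_{w_i}+\sum_{e\in P_i}g_e$. Every contributing $f$ is constant on each $P_i$, and averaging over $\sigma_B$ enforces $\partial f=0$ on $B$. Thus

$$\sum_{\operatorname{supp}a\subseteq T}\mu(a)\chi_a(\sigma)=\mathbb E_{\sigma_B}\sum_{x\in\Gamma^m}\varphi\Big(\sum_{i:\,x_i\ne0}l_i\Big)\prod_{i=1}^m(-1)^{x_i\cdot\Delta_i}.$$

Let $R_l$ be the shift operator, $(R_l\varphi)(x)=\varphi(x+l)$. The inner sum is the value at zero of

$$\prod_{i=1}^m(I+\epsilon_iR_{l_i})\,\varphi,\qquad \epsilon_i=\begin{cases}q-1,&\Delta_i=0,\\-1,&\Delta_i\ne0.\end{cases}$$

Applying $j\le2d$ operators of the form $I-R_l$ to $\varphi$ gives a $j$-fold integral of $(-1)^j\varphi^{(j)}$, which is nonnegative. The remaining operators preserve nonnegativity.

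4. If $a_v=a_w=x\ne0$ and $a$ vanishes elsewhere, then $\mu(a)=\varphi(1)(-1)^{x\cdot g_e}$. The inner product is therefore $(1-1/q)(1-\varphi(1))\le2d/L$. □

### 4.3. Random placements

A *placement* is a pair $(\pi,\xi)$, where $\pi$ is a permutation of $W$ and $\xi\in\Gamma^W$. It gives a copy of $\widetilde H$ on $W\times\Gamma$ through the map $(v,x)\mapsto(\pi(v),x+\xi_{\pi(v)})$. This map takes sections to sections, and it carries $\Psi$ to

$$\Psi_{\pi,\xi}(\sigma)=\sum_{|a|\le d}\mu(a\circ\pi)\,\chi_a(\sigma+\xi).$$

**Lemma 3.** *Let $h:\Gamma^W\to[0,N^{3d}]$ have mean one. For a uniformly random placement,*

$$\Pr\big[\langle\Psi_{\pi,\xi},h\rangle<-N^{-1/30}\big]\le3N^{-d/4}.$$

*Proof.* Put $p=\lceil\log N\rceil$. Since $d=O(\sqrt{\log N})$ and $t=O(\log\log N)$, both $e^d$ and $p^{td}$ are $N^{o(1)}$. All such estimates below are uniform in $k$, $q$ and $h$. All sums over $a$ are restricted to $|a|\le d$.

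Write $\hat h(a)=\langle h,\chi_a\rangle$ and $h'=\sum_a\hat h(a)\chi_a$. The function $h'$ has degree at most $td$ in the underlying signs. Hölder's inequality and hypercontractivity give

$$\|h'\|_2^2=\langle h,h'\rangle\le\|h\|_\infty^{1/p}\,\|h'\|_p\le e^{3d}p^{td/2}\|h'\|_2 .$$

Hence $\Lambda:=\sum_a\hat h(a)^2=N^{o(1)}$. Define

$$J:=\Big\{v\in W:\ \sum_{a:\,a_v\ne0}\hat h(a)^2\ge N^{-1/10}\Big\},$$

so that $|J|\le d\Lambda N^{1/10}=N^{1/10+o(1)}$. We split

$$\langle\Psi_{\pi,\xi},h\rangle=\sum_a\mu(a\circ\pi)\chi_a(\xi)\hat h(a)=Y_0+Y_1,$$

where $Y_0$ collects the terms supported in $J$.

Write $v\sim w$ if $\pi^{-1}(v)$ and $\pi^{-1}(w)$ are near. Consider a sequence of at most $p$ pairs of distinct vertices, and call a pair *fresh* if it contains a vertex that occurs in no earlier pair. Given the preimages of the earlier pairs, a fresh pair satisfies $v\sim w$ with probability at most $2N^{-3/4}$.

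*The term $Y_0$.* Let $J'$ consist of the $v\in J$ with $v\sim w$ for some $w\in J$. If $|J'|>d$, we can greedily choose a sequence of $d/2$ fresh pairs in $J$, all related by $\sim$. This has probability at most

$$\big(2|J|^2N^{-3/4}\big)^{d/2}\le N^{-d/4}.$$

Suppose $|J'|\le d$. By Lemma 2(2), $Y_0$ is the sum of all terms supported in $J'$. By Lemma 2(3), it is then the inner product of $h$ with a nonnegative function. So $Y_0\ge0$.

*The term $Y_1$.* For $v\notin J$ and $w\ne v$, let $\omega_{vw}$ be the sum of $\hat h(a)^2$ over all $a$ whose support contains $v$ and $w$. Each $\omega_{vw}$ is at most $N^{-1/10}$, and their sum is at most $d^2\Lambda$. By orthogonality and Lemma 2(1)–(2),

$$\mathbb E_\xi Y_1^2\le Q(\pi):=\sum_{v\notin J}\sum_{w\ne v}\omega_{vw}\mathbf 1[v\sim w].$$

Expand $Q^p$ as a sum over sequences of $p$ pairs. At each position at most $4p^2$ pairs are not fresh. Therefore

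$$\mathbb E_\pi Q^p\le\big(2d^2\Lambda N^{-3/4}+4p^2N^{-1/10}\big)^p .$$

A random variable exceeds $e^d$ times its $p$-norm with probability at most $e^{-dp}\le N^{-d}$. So $Q\le N^{-1/10+o(1)}$, except with probability $N^{-d}$.

For fixed $\pi$, $Y_1$ has degree at most $td$ in the signs of $\xi$. Hypercontractivity now gives, except with probability $N^{-d}$,

$$|Y_1|\le e^dp^{td/2}\sqrt Q\le N^{-1/20+o(1)}\le N^{-1/30}.$$

Adding the three failure probabilities proves the lemma. □

### 4.4. Proof of the lower bound

Regard $W\times\Gamma$ as a set of demand nodes of a complete network. A vector $z\ge\mathbf 0$ is *$(\beta,\gamma)$-bounded* for a placement if it is at most $\beta$ on the edges of the placed copy of $\widetilde H$, at most $\gamma$ on the edges from $s$ to $W\times\Gamma$, and zero on every other edge meeting $W\times\Gamma$.

**Proposition 2.** Let $0\le\beta,\gamma\le\log^2N$, and let $\mathcal H$ be a family of at most $N^{2k}$ nonnegative functions on $\Gamma^W$. Suppose that, for every placement, some $(\beta,\gamma)$-bounded $z$ makes

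$$M(\sigma):=z(\delta(S_\sigma))/N-1$$

a nonnegative linear combination of $\mathcal H$. Then

$$\frac{C_1k^2}{\log N}\,\beta+\gamma\ge\frac12 .$$

*Proof.* Discard zero functions and scale the others to have mean one. Call $h\in\mathcal H$ *flat* if $\max h\le N^{3d}$. Since $3N^{2k-d/4}<1$, Lemma 3 gives one placement for which $\Psi^*:=\Psi_{\pi,\xi}$ satisfies $\langle\Psi^*,h\rangle\ge-N^{-1/30}$ for every flat $h$.

For this placement write $M=\sum_h\lambda_hh$ with $\lambda\ge\mathbf 0$. We have $0\le M\le M_0:=15\log^2N$. Taking means gives $\sum_h\lambda_h\le M_0$. If $h$ is not flat, evaluating at its maximum gives $\lambda_h\le M_0N^{-3d}$. Also $\|\Psi^*\|_\infty\le(qN+1)^d\le N^{2d}$. Consequently

$$\langle\Psi^*,M\rangle\ge-M_0\big(N^{-1/30}+N^{2k-d}\big)\ge-\tfrac12 .$$

On the other hand, the indicator that a given edge lies in $\delta(S_\sigma)$ depends on at most two coordinates of $\sigma$. Its inner product with $\Psi^*$ is nonnegative by Lemma 2(3). Raising the capacities to $\beta$ and $\gamma$ therefore cannot decrease $\langle\Psi^*,M\rangle$. Every section cuts exactly $N$ source edges, and $H$ has $7N$ edges. By Lemma 2(4),

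$$\langle\Psi^*,M\rangle\le14\beta\cdot\frac{2d}L+\gamma-1 .$$

Since $d/L=O(k^2/\log N)$, the proposition follows. □

*Proof of Theorem 2.* Round $k$ up to an integer. Let $\mathcal Z$ have size $r\le b^k$ and ratio $\alpha$. As $\alpha\ge1$, we may assume, by taking $c_0$ small, that $b$ is large and $n\ge2b$. Choose an available $N$ with $b/C_2\le N\le b$. For the same reason we may assume $k\le\sqrt{\log N}$. If $\alpha>\log b$ there is nothing to prove, so assume $\alpha\le\log b$.

Let $q$ be the largest power of two not exceeding $\min\{n/b,\log b\}$. Identify $qN$ demand nodes with $W\times\Gamma$.

Since $|S_\sigma|=N\le b$, the inequality $z(\delta(S_\sigma))/N\ge1$ is valid for $\mathcal Z$. Let $\mathrm{sl}_1,\dots,\mathrm{sl}_r$ be the slacks of the inequalities in the extended description of $\mathcal Z$. By Farkas' lemma there are multipliers $h_i(\sigma)\ge0$ such that

$$z(\delta(S_\sigma))/N-1=h_0(\sigma)+\sum_{i=1}^r\mathrm{sl}_i\,h_i(\sigma)\tag{4}$$

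at every feasible point of that description. Put $\mathcal H=\{h_0,\dots,h_r\}$, a family of at most $N^{2k}$ functions.

For any placement, define a design as follows:

- capacity $\kappa$ on the edges of the placed copy;
- capacity $2b/(qN)$ on the source edges into $W\times\Gamma$;
- capacity $1$ on the other source edges, and zero elsewhere.

If $S$ contains at most half of $W\times\Gamma$, its cut has capacity at least $|S|$ by Lemma 1. Otherwise its source edges alone have capacity at least $b$. Hence the design is robust.

Some point of $\mathcal Z$ is at most $\alpha$ times this design, and so it is $(\alpha\kappa,\,2\alpha C_2/q)$-bounded. By (4), Proposition 2 applies and gives

$$\alpha\left(\frac{C_1\kappa k^2}{\log N}+\frac{2C_2}q\right)\ge\frac12 .$$

Finally, $\log N=\Theta(\log b)$ and $1/q<2\max\{b/n,\,1/\log b\}$. □

## 5. Special cases

### 5.1. Models of polynomial size

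**Corollary 1.** Fix $\varepsilon>0$ and $K\ge4$. On the complete network with $u=\mathbf 1$ and $n^\varepsilon\le b\le n$, the best ratio of a linear model of size at most $n^K$ is, for large $n$,

$$\Theta(\min\{\log n,\ n/b\}),$$

with constants depending on $\varepsilon$ and $K$. The static model attains this order.

*Proof.* Apply Theorem 1, and Theorem 2 with $k=K/\varepsilon$. □

**Corollary 2.** In the setting of Theorem 2, let $\mathcal R\supseteq\mathcal F$ be a polyhedron of size at most $n^K$, with $K$ fixed, and let $b=\lfloor n/\log n\rfloor$. For large $n$, some valid inequality (2) is violated by a point of $\mathcal R$ even after its right side is multiplied by $c_K\log n$, where $c_K>0$ depends only on $K$.

*Proof.* Let $\mathcal Z$ be the set of $z\ge\mathbf 0$ for which (2) is valid for $\mathcal R$. By Proposition 1, $\mathcal Z\subseteq\mathcal X$. By Farkas' lemma, $\mathcal Z$ has size at most $n^K+|E|+1$. If $\alpha\mathcal X\subseteq\mathcal Z$, then $\mathcal Z$ is a linear model of ratio $\alpha$, and Theorem 2 applies. □

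### 5.2. Bisection and uniform sparsest cut

The *sparsity* of a graph on $n$ vertices is the minimum of $|\delta(S)|/(|S|(n-|S|))$ over nonempty proper vertex sets $S$.

**Corollary 3.** For infinitely many even $n$, the following holds for all $k\ge1$. Let $\mathcal P\subseteq\mathbb R_+^{\binom n2}$ have size at most $n^k$ and contain the cut vector of every bisection of the complete graph. Then there are a $14$-regular graph $G$ on the same vertices, with sparsity at least $1/(\kappa n)$, and a point $x\in\mathcal P$ such that

$$\sum_{\{v,w\}}x_{vw}=\frac{n^2}4,\qquad x(E(G))=O\!\left(\frac{k^2n}{\log n}\right).$$

In particular, $\mathcal P$ has gap $\Omega(k^{-2}\log n)$ for both minimum bisection and uniform sparsest cut.

*Proof.* Take $q=2$ and $n=2N$, so that sections are bisections. Intersect $\mathcal P$ with the displayed hyperplane, which does not increase its size. We may assume that $k$ is an integer with $k\le\sqrt{\log N}$, since for larger $k$ any bisection serves as $x$.

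Fix a lift of the cut vector of each section. Let $\mathcal H$ consist of the constant one and the slacks at these lifts, viewed as functions of $\sigma$. Put $\beta=(\log N)/(4C_1k^2)$.

Suppose that $\beta\,x(E(G))\ge N$ were valid for $\mathcal P$ for every placed copy $G$. Farkas' lemma would then give the hypothesis of Proposition 2 with $\gamma=0$, whose conclusion fails for this $\beta$. So the inequality is violated for some $G$. Lemma 1 bounds the sparsity of $G$. □

Thus the $O(\log n)$ gap of the relaxation of Leighton and Rao (1999) has the best possible order among polynomial-size linear relaxations of uniform sparsest cut that do not depend on the graph.

## 6. Separation and approximation

Theorem 2 concerns linear models. We now consider arbitrary algorithms.

### 6.1. Improving on linear models

We use the following result of Bansal et al. (2014), which is based on semidefinite programming. Given a graph with $m$ nodes, edge weights $z\ge\mathbf 0$ and an integer $j\le m/2$, a randomized polynomial-time algorithm finds, with high probability, a nonempty set $S$ with $|S|\le2j$ and

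$$\frac{z(\delta(S))}{|S|}\le O\Big(\sqrt{\log m\,\log(m/j)}\Big)\min_{0<|T|\le j}\frac{z(\delta(T))}{|T|}.\tag{5}$$

**Theorem 3.** *For any network with $u=\mathbf 1$, a robust design of cost $O(\sqrt{\log n\,\log(2n/b)})$ times the optimum can be found with high probability in randomized polynomial time.*

*Proof.* Given $z\ge\mathbf 0$, attach $3n-1$ new nodes to $s$ by edges of very large weight. Run (5) for $j=b,\dots,n$. No output contains $s$ or a new node, since a set of at most $2n$ nodes that did would cut one of these edges. Let $A=O(\sqrt{\log n\log(2n/b)})$ bound all the factors in (5).

Suppose that $z(\delta(T))<\min\{|T|,b\}/(2A)$ for some $T\subseteq V$. For $j=\max\{|T|,b\}$ we have $z(\delta(T))/|T|<b/(2Aj)$. The corresponding output satisfies

$$z(\delta(S))<\frac{b\,|S|}{2j}\le\min\{|S|,b\}.$$

So we either find a violated inequality of (1) or conclude that $2Az\in\mathcal X$. The ellipsoid method with this approximate separation routine gives an $O(A)$-approximation (Grötschel et al., 1988; Jansen, 2003). □

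For $b=\lfloor n/\log n\rfloor$ this ratio is $O(\sqrt{\log n\log\log n})$, while every polynomial-size linear model on the complete network has ratio $\Omega(\log n)$.

### 6.2. Hardness of constant ratios

For a set $S$ in a $D$-regular graph, let $\operatorname{in}(S):=|S|-|\delta(S)|/D$. The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) asserts that for every $\eta>0$ there is a $\theta>0$ for which the following cases are NP-hard to distinguish, where $b=\theta n$:

- (a) some set $S$ of size $b$ has $\operatorname{in}(S)\ge(1-\eta)b$;
- (b) every set $S$ of size $b$ has $\operatorname{in}(S)\le\eta b$.

**Theorem 4.** *Assume the Small-Set Expansion Hypothesis. For every constant $\alpha\ge1$, finding a robust design of cost at most $\alpha$ times the optimum is NP-hard under Turing reductions, even for $u=\mathbf 1$.*

*Proof.* Take $\eta<1/(24\alpha)$. Add a source to the given graph and join it to each node by two edges, one *ordinary* and one *spare*. Parallel edges are harmless, because for given costs the more expensive one can be omitted. Define the *load* of $z$ as the largest of the following quantities:

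- $Dz_e/2$, for each edge $e$ of the given graph;
- $z_e/(8\eta)$, for each ordinary edge $e$;
- the total spare capacity divided by $2\eta b$.

In case (a), a design of load $\lambda$ gives the specified set a cut of capacity at most $12\lambda\eta b$. Every robust design thus has load greater than $2\alpha$.

In case (b), we construct a robust design of load at most one. Monotonicity gives $\operatorname{in}(S)\le\eta b$ for $|S|\le b$. Averaging over subsets of size $b$ gives $\operatorname{in}(S)\le2\eta|S|^2/b$ for $|S|\ge b$. Let $U$ be a largest set, possibly empty, with $|U|<b/(4\eta)$ and $\operatorname{in}(U)\ge|U|/2$. The two bounds imply $|U|\le2\eta b$.

Put capacity $2/D$ on graph edges, $8\eta$ on ordinary edges, and $1$ on the spare edges into $U$. If $|S|\ge b/(8\eta)$, the ordinary edges give $S$ a cut of capacity at least $b$. Otherwise let $T=S\setminus U$. The choice of $U$ gives

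$$\operatorname{in}(U\cup T)-\operatorname{in}(U)\le|T|/2.$$

Hence at least $D|T|/2$ graph edges join $T$ to nodes outside $U\cup T$. The cut of $S$ has capacity at least $|T|+|S\cap U|=|S|$, so the design is robust.

It remains to distinguish the cases with an $\alpha$-approximation algorithm. We use multiplicative weights, as in Plotkin et al. (1995). In each round, call the algorithm with costs given by a convex combination of the linear forms defining the load. Truncate the returned capacities at $b$. This preserves robustness and bounds each form by a polynomial in the input size.

In case (b), every call returns cost at most $\alpha$. Conversely, if every call does so, then after polynomially many rounds the average of the returned designs has load at most $\alpha+1\le2\alpha$. This excludes case (a). □

## 7. Conclusion

For unit node bounds and budgets $b\ge n^{\Omega(1)}$, the best worst-case ratio of a cost-independent linear model of polynomial size has order $\min\{\log n,n/b\}$. Static routing attains it. Neither richer linear-programming decision rules nor stronger compact relaxations of the flow set with partial order can improve that order, although an algorithm based on semidefinite programming does so for $b=\lfloor n/\log n\rfloor$.

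These are worst-case statements and leave room for better models on special networks. Theorem 2 becomes trivial when $k$ reaches order $\sqrt{\log b}$, so the accuracy of larger linear models remains open. The hardness in Theorem 4 is conditional; Theorems 1–3 use no complexity assumption.
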